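# Most Relevant Explanation Is NP^PP-Complete in Two-Parent Noisy-OR Networks and Σ₂ᵖ-Hard to Approximate in General Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Most Relevant Explanation (MRE) selects the partial instantiation of the target variables of a Bayesian network with the largest generalized Bayes factor. It was shown to be $NP^{PP}$-complete when the size of the explanation is prescribed and the network may contain unobserved non-target variables. We remove both conditions. For every fixed rational threshold above 1, MRE is $NP^{PP}$-complete on two-layer noisy-OR networks in which every root is a uniformly distributed target, every finding is observed, and no finding has more than two parents. With one parent per finding the problem is in P.

We also determine the complexity of approximation in general networks. For every factor from $1+1/\mathrm{poly}(S)$ to $2^{S^{1-\epsilon}}$, where $S$ is the input length, approximating the best score is complete for Merlin–Arthur proofs with postselection. It is therefore $\Sigma_2^p$-hard and solvable in $\Sigma_3^p$. When the treewidth and the number of states are bounded, MRE has a fully polynomial approximation scheme.

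## 1 Introduction

Most Relevant Explanation (MRE) explains evidence in a Bayesian network by choosing both a subset of the target variables and their states (Yuan & Lu 2008; Yuan, Lim, & Lu 2011). Candidates are ranked by the generalized Bayes factor. Unlike MAP, which assigns every target, MRE lets the score decide how many targets to mention.

Lim and Yuan (2010) proved $NP^{PP}$-completeness for a decision version in which the cardinality of the explanation is given and the threshold depends on the probability of the evidence. As in the proof for MAP (Park & Darwiche 2004), their network contains *auxiliary* variables, which are neither targets nor evidence. Yuan, Lim, and Littman (2011) showed that MRE without a cardinality constraint is NP-hard and in $NP^{PP}$, and conjectured that it is $NP^{PP}$-complete. Zhu and Yuan (2016) later gave exact branch-and-bound algorithms.

These results suggest that MRE and MAP are equally difficult. We prove the conjecture in a much stronger form and show that, under standard assumptions, MRE is harder than MAP in two ways.

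First, MRE needs no auxiliary variables to be $NP^{PP}$-complete (Theorem 1). Hardness holds for any fixed rational threshold $t>1$ on two-layer noisy-OR networks, the diagnostic model of QMR-DT (Shwe *et al.* 1991), with uniform priors and at most two parents per finding. On these networks a MAP solution can be found with an NP oracle. Two parents are necessary unless $P=NP^{PP}$ (Theorem 3).

Second, when auxiliary variables are allowed, approximating MRE is complete for a promise class postMA between $\Sigma_2^p$ and $\Sigma_3^p$ (Theorem 2). This holds from inverse-polynomial error up to almost exponential factors. In contrast, MAP can be approximated within any constant factor in randomized polynomial time with an NP oracle (Fremont, Rabe, & Seshia 2017).

Section 2 gives the definitions, and Section 3 proves the two completeness theorems. Section 4 develops polynomial-time methods and derives a treewidth dichotomy for binary networks.

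## 2 Most Relevant Explanation

An instance consists of a Bayesian network with explicit rational tables, a set $\mathbf X$ of targets, and evidence $e$ on a disjoint set of variables, with $P(e)>0$. Its length in bits is $S$.

**Definition 1.** An *explanation* is a partial instantiation $x$ of $\mathbf X$ with $0<P(x)<1$. Writing $\bar x$ for the event that $x$ fails, its *generalized Bayes factor* is

$$GBF(x;e)=\frac{P(e\mid x)}{P(e\mid\bar x)}=\frac{N(x)}{D(x)},\qquad N(x)=P(x,e)P(\bar x),\quad D(x)=P(x)P(\bar x,e).\tag{1}$$

The score is infinite if $D(x)=0$.

**Definition 2.** An *MRE* is an explanation of maximum score. We denote this score by $OPT$, with $OPT=0$ if there is no explanation. The *decision problem* asks whether $OPT>t$ for a rational $t\ge1$.

Thus $OPT>t$ exactly when some partial instantiation satisfies $N(x)>tD(x)$. Instantiations that are not explanations have $N(x)=0$.

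Following Yuan, Lim, and Lu (2011), we also express the score through the belief update ratio $r=P(e\mid x)/P(e)$ and the prior $\pi=P(x)$:

$$GBF(x;e)=\Phi(r,\pi):=\frac{r(1-\pi)}{1-\pi r}=1+\frac{r-1}{1-\pi r}.\tag{2}$$

For $\pi r<1$, the function $\Phi$ is strictly increasing in $r$, and it is nondecreasing in $\pi$ when $r\ge1$.

**Definition 3.** A network is *diagnostic* if every variable is either a root and a target, or an observed leaf, called a *finding*. It is *noisy-OR* if its variables are binary and each finding with parents $z_1,\dots,z_k\in\{0,1\}$ is absent with probability $q_0\prod_i q_i^{z_i}$, for its own parameters $q_0,\dots,q_k\in(0,1)$.

A diagnostic network has independent targets and no auxiliary variables.

## 3 Computational Complexity of MRE

Our exact hardness results start from E-MAJSAT. Given a formula $\psi(a,u)$ with $u\in\{0,1\}^k$ and $k\ge1$, it asks whether some $a$ has more than $2^{k-1}$ satisfying assignments $u$. It is $NP^{PP}$-complete (Littman, Goldsmith, & Mundhenk 1998).

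In a diagnostic network, an explanation is free to fix the variables over which we wish to count. We prevent this by giving those variables very little influence on the evidence. Fixing one of them then costs more, by halving $\pi$ in (2), than it can gain in $r$. We first show how to encode constraints exactly with such weak interactions.

### 3.1 Weak Interactions in Noisy-OR Networks

A *spin* is a uniform variable in $\{-1,+1\}$, with $+1$ read as "present". Distinct spins are independent. A *factor* is a positive rational-valued function of one or two spins. The *cross ratio* of a two-spin factor is

$$\chi(F)=\frac{F(+,+)F(-,-)}{F(+,-)F(-,+)}.$$

We use the classical high-temperature expansion of the Ising model on a cycle. For spins $s_1,\dots,s_m$ with $m\ge2$ and $s_{m+1}=s_1$,

$$\mathbb E_s\prod_{j=1}^m(1+c_js_js_{j+1})=1+\prod_{j=1}^m c_j.\tag{3}$$

Indeed, every other term in the expansion contains some spin exactly once.

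Hidden spins are known to simulate higher-order interactions (Bresler, Koehler, & Moitra 2019). We need a simulation that is exact, rational and weak, and that uses only cross ratios at most 1.

**Lemma 1.** *Let $0<\gamma\le1/4$ be rational, and let $f$ be a rational-valued function of at most five spins $z$ with $|f-1|\le\gamma^{42}$. With a constant number of arithmetic operations one can construct a product $W_f(z,h)$ of at most 3000 factors, on $z$ and fresh spins $h$, such that:*

1. *$\mathbb E_hW_f(z,h)=f(z)$;*
2. *every factor takes values in $[1-2\gamma,1+2\gamma]$;*
3. *every two-spin factor has $\chi\le1$.*

*Proof.* By adding dummy spins we may assume that $f$ has five arguments. Put $\alpha=\gamma^2$. Each copy of a gadget below receives its own fresh spins, so averaging over them commutes with multiplying the copies.

*A switchable interaction.* Let $\ell\in\{0,1\}$ indicate that a given spin has a given value. For spins $s,s'$ and a fresh spin $g$,

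$$\mathbb E_g(1+\alpha gs)(1+\alpha gs')(1\pm\alpha\ell g)=1+\alpha^2ss'\pm\alpha^2\ell(s+s').$$

The product of two copies, one with each sign, is

$$(1+\alpha^2ss')^2-2\alpha^4\ell(1+ss').$$

Multiplying by the factor $(1+\alpha^2ss')^{-2}$ gives $1-\lambda\ell(1+ss')$, where $\lambda=2\alpha^4/(1+\alpha^2)^2$. Multiplying further by the factor $(1-\lambda\ell)^{-1}$ gives

$$1-\delta\ell ss',\qquad \delta=\frac{\lambda}{1-\lambda}\ge\alpha^4.\tag{4}$$

This uses eight factors, all with values in $[1-\alpha,1+\alpha]$.

*An arbitrary function.* Fix $\sigma\in\{-1,+1\}^5$ and let $\ell_i=[z_i=\sigma_i]$. Apply (3) to a cycle of six fresh spins, with

$$c_i=-\delta\ell_i\quad(i\le5),\qquad c_6=-\frac{f(\sigma)-1}{\delta^5}.$$

The first five links are copies of (4). The sixth is a single factor, and $|c_6|\le\alpha^{21}/\alpha^{20}=\alpha$. The average is $1+(f(\sigma)-1)[z=\sigma]$. The product of these functions over all 32 patterns is $f$. We have used $32\cdot41=1312$ factors, each with values in $[1-\gamma^2,1+\gamma^2]$.

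*The cross ratios.* Suppose one of these factors has $\chi(F)>1$. Write $F(s,s')=F_0(s')+sF_1(s')$, so that $|F_0-1|\le\gamma^2$ and $|F_1|\le\gamma^2$. With a fresh spin $g$,

$$F(s,s')=\mathbb E_g\,(1-\gamma sg)\bigl(F_0(s')-gF_1(s')/\gamma\bigr).$$

Both new factors lie within $2\gamma$ of 1. As a $2\times2$ matrix, $F$ is half their matrix product. Since $\det F>0$ and the first new factor has negative determinant, the second also has negative determinant. Hence both have $\chi<1$. These replacements at most double the number of factors. □

**Lemma 2.** *Let $L(z)$ be a product of factors in which every two-spin factor has $2/3<\chi\le1$. In polynomial time one can construct a diagnostic noisy-OR network, with uniform roots $z$ and at most two parents per finding, such that $P(e\mid z)$ is proportional to $L(z)$.*

*Proof.* For a factor with $\chi<1$, add a finding, observed present, with

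$$q_0=q_1=\tfrac12,\qquad q_2=\frac{6\chi-4}{3\chi-1}\in(0,1).$$

Its likelihood has cross ratio $(4-q_2)/(3(2-q_2))=\chi$. The quotient of the factor by this likelihood therefore has cross ratio 1. Any factor of cross ratio 1 has rank one, so it splits into two one-spin factors.

It remains to represent a one-spin factor $F$. Let $\nu=F(+)/F(-)$. If $\nu<1$, use an absent finding with $q_0=1/2$ and $q_1=\nu$. If $\nu>1$, use a present finding with $q_0=1-1/(2\nu)$ and $q_1=1/(2q_0)$, whose two likelihoods are $1/(2\nu)$ and $1/2$. If $\nu=1$, no finding is needed. □

### 3.2 Exact MRE

**Theorem 1.** *For every fixed rational $t>1$, deciding whether $OPT>t$ is $NP^{PP}$-complete. It remains so on diagnostic noisy-OR networks with uniform priors and at most two parents per finding.*

*Proof.* For membership, guess $x$, compute the four probabilities in (1) with a $\#P$ oracle, and test $N(x)>tD(x)$. This places the problem in $NP^{\#P}=NP^{PP}$.

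For hardness, take an E-MAJSAT instance $\psi(a,u)$. Adding a variable for each gate, in the manner of Tseitin, gives a CNF $\varphi(a,y)$ with at most three literals per clause and the same number of satisfying assignments for each $a$. Regard its variables as spins. Let $F(a)$ be the fraction of assignments $y$ that satisfy $\varphi$. The instance is positive exactly when

$$F(a)>f_0:=2^{k-1-|y|}\quad\text{for some }a.$$

Pad $a=(a_1,\dots,a_n)$ with unused spins so that $n\ge10t$ and $a_1$ does not occur in $\varphi$. Let $C_1,\dots,C_{m-1}\in\{0,1\}$ be the truth values of the clauses, and let $C_m=a_1$. Set

$$\pi_0=4^{-n},\qquad \varepsilon=\frac{(t-1)\pi_0}{8t},\qquad \gamma=\frac{\varepsilon}{10^5m},\qquad c=\gamma^{42m}.$$

*The counting factors.* Take new spins $s_1,\dots,s_m$, with $s_{m+1}=s_1$, and apply Lemma 1 to each function $1+\gamma^{42}C_js_js_{j+1}$. Let $W(a,h)$ be the product of all resulting factors, where $h$ comprises $y$, $s$ and the fresh spins. By (3),

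$$\mathbb E_hW(a,h)=1+c\,a_1F(a).\tag{5}$$

Moreover,

$$\frac{\max W}{\min W}\le\left(\frac{1+2\gamma}{1-2\gamma}\right)^{3000m}\le \exp(15000m\gamma)\le1+\varepsilon.\tag{6}$$

*The selecting factors.* Define

$$R_t=\frac{t}{1+(t-1)\pi_0},\qquad R=\frac{R_t}{1+cf_0},$$

so that $\Phi(R_t,\pi_0)=t$. Since $(t+1)\pi_0\le1$, we have $R_t-1\ge(t-1)/2$. Also $R\ge R_t-tc$ and $c\le\varepsilon$. Therefore

$$R-1\ge\frac{t-1}{4},\qquad R\le\Phi(R,\pi_0)\le t.\tag{7}$$

Put $d=(R-1)/n\le1/10$ and $\beta_i=d/(1+(i-1)d)$. The $\beta_i$ decrease, and their products telescope:

$$\prod_{i\le j}(1+\beta_i)=1+jd.$$

For $j=n$ this product is $R$. With new spins $b_1,\dots,b_n$, let

$$K(a,b)=\prod_{i=1}^n(1-\beta_ia_ib_i),\qquad L=KW.$$

Every factor of $L$ lies within $1/10$ of 1, so every cross ratio is at least $(9/11)^2>2/3$. None exceeds 1. Lemma 2 gives a network with targets $(a,b,h)$ and likelihood proportional to $L$. All numbers have polynomially many bits, and the construction takes polynomial time.

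Call an explanation *canonical* if it fixes exactly the spins $a$ and $b$, with $b=-a$.

*Canonical explanations.* We have $\mathbb E_bK=1$ for every $a$, and $F$ does not depend on $a_1$. So (5) gives $\mathbb EL=1$. A canonical explanation thus has prior $\pi_0$ and update ratio $R(1+ca_1F(a))$. By (2), its score exceeds $t$ exactly when this ratio exceeds $R_t$. That is,

$$GBF(x;e)>t\iff a_1F(a)>f_0.\tag{8}$$

Since $F\ge0$ and we may choose $a_1=+1$, some canonical explanation scores above $t$ exactly when the instance is positive.

*Other explanations.* Let $x$ be non-canonical, with prior $\pi$. Put

$$r=\mathbb E[K\mid x],\qquad G=\frac{\mathbb E[K\mid x]}{\mathbb E[K\mid\bar x]}=\Phi(r,\pi).$$

By (6), $GBF(x;e)\le(1+\varepsilon)G$.

Let $j$ be the number of pairs $(a_i,b_i)$ that $x$ fixes to opposite values. Every other pair contributes a factor of at most 1 to $r$. Hence $r\le1+jd$ and $\pi\le4^{-j}$. There are three cases.

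- If $j=0$, then $G\le1\le R-d/2$.
- If $1\le j<n$, then $\pi r\le((1+d)/4)^j\le3^{-j}$. Since $j/(3^j-1)\le1/2$,
$$G\le1+\frac{jd}{1-3^{-j}}\le1+\left(j+\tfrac12\right)d\le R-\frac d2.$$
- If $j=n$, then $r=R$ and $x$ also fixes a spin of $h$. So $\pi\le\pi_0/2$, and (2) gives
$$G\le\Phi(R,\pi_0/2)\le\Phi(R,\pi_0)-\frac{(R-1)\pi_0}{2}.$$

As $d\ge(R-1)\pi_0$, the bounds (7) give, in all three cases,

$$G\le t-\frac{(t-1)\pi_0}{8}=t(1-\varepsilon).$$

Thus $GBF(x;e)\le t(1-\varepsilon^2)<t$. Together with (8), this proves the theorem. □

Canonical explanations have cardinality $2n$, so the same reduction applies when the cardinality is prescribed. Hardness also persists when no score has to be reported.

**Corollary 1.** *On the networks of Theorem 1, finding an MRE is $NP^{PP}$-hard under polynomial-time Turing reductions.*

*Proof.* Given $\psi$, add an existential variable $z$ and a counted variable $u'$. Apply the reduction to

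$$(z\wedge\psi)\ \vee\ \bigl(\neg z\wedge(u'\vee(u_1\wedge\dots\wedge u_k))\bigr).$$

With $z$ false there are $2^k+1$ satisfying assignments, a majority. Hence $OPT>t$, and every MRE is canonical and maximizes the count. With $z$ true the count is twice that of $\psi$, so it is even. An MRE therefore sets $z$ to true exactly when the original instance is positive. □

The condition $t>1$ is needed on these networks. Indeed, $OPT>1$ exactly when $P(e\mid z)$ is not constant. Its logarithm is quadratic in $z$, so it suffices to compare the assignments with at most two targets present.

### 3.3 Approximate MRE

We now allow auxiliary variables. For a function $\rho>1$, the promise problem *Gap-MRE*$_\rho$ receives an instance together with a rational $t\ge1$, of total length $S$. It asks to distinguish $OPT>\rho(S)\,t$ from $OPT\le t$.

**Definition 4.** Consider a randomized polynomial-time verifier that receives an input and a witness $w$ of polynomial length. It accepts with probability $A(w)$, rejects with probability $B(w)$, and otherwise aborts. A promise problem is in *postMA* if it has a verifier such that:

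- on positive inputs, $A(w)>2B(w)$ for some $w$;
- on negative inputs, $2A(w)\le B(w)$ for all $w$.

This adds a witness to the postselected class $BPP_{path}$ of Han, Hemaspaandra, and Thierauf (1997). Morimae and Nishimura (2017) studied quantum analogues. Standard postselection and counting arguments locate the class.

**Lemma 3.** *postMA contains $\Sigma_2^p$. Every problem in postMA agrees on its promise with a language in $\Sigma_3^p$.*

*Proof.* To verify $\exists w\,\forall y\in\{0,1\}^m\ \varphi(w,y)$, draw $y$ uniformly and reject if $\varphi(w,y)$ is false. Otherwise accept with probability $2^{-m-1}$ and abort with the remaining probability. A valid witness has $A>0=B$. An invalid one has $B\ge2^{-m}\ge2A$.

For the upper bound, every $\#P$ function can be approximated within a factor of 1.1 in deterministic polynomial time with a $\Sigma_2^p$ oracle (Stockmeyer 1985). Guess $w$, and accept if the estimate of $A(w)$ exceeds that of $B(w)$. □

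Call an instance *planar subcubic* if its variables are binary, it has one evidence variable, and its moral graph is planar with maximum degree at most three.

**Lemma 4.** *Let a verifier be given as a Boolean circuit on a witness $w$ and fair coins. Let $p\in(0,1)$ and $\theta\in(0,1/2]$ be rational. Let $M$ be the maximum of $p$ and the values $A(w)/(A(w)+B(w))$ with nonzero denominator. In polynomial time one can construct a planar subcubic instance with*

$$\frac{M}{p+4\theta}\le OPT\le(1+4\theta)\frac Mp.\tag{9}$$

*Proof.* As in Park and Darwiche (2004), represent the inputs of the circuit by uniform roots and its gates by deterministic nodes. Add roots $U,\Theta,\Pi$ that are true with probabilities $1/2,\theta,p$.

Call an outcome *active* if $\Theta$ is true and the verifier does not abort. Define

$$Z_1=\text{active}\vee U,\qquad Z_2=\text{active}\vee\neg U.$$

Let $E$ indicate acceptance on active outcomes and equal $\Pi$ on the others. The targets are $Z_1$, $Z_2$ and the bits of $w$. The evidence is $E=1$.

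Consider a full target instantiation of positive probability. Its likelihood is $A(w)/(A(w)+B(w))$ if $Z_1=Z_2=1$, and $p$ otherwise. Likelihoods of partial instantiations are averages of these values, so $\max_xP(e\mid x)=M$.

Given that $\Theta$ is false, each target is individually uniform. Every explanation fixes some target, so

$$J:=P(\bar x,\text{inactive})\ge(1-\theta)/2\ge1/4.$$

Also $P(e,\bar x,\text{inactive})=pJ$ and $P(\text{active})\le\theta$. Hence

$$\frac{p}{1+4\theta}\le\frac{pJ}{J+\theta}\le P(e\mid\bar x)\le\frac{pJ+\theta}{J}\le p+4\theta,$$

which proves (9).

The following changes preserve the joint distribution of targets and evidence. Use gates with at most two inputs, and implement all fan-out by binary trees of copy nodes. Draw the circuit with wires running downward and crossing only in pairs. Replace each crossing of values $v,v'$ by the standard planar crossover (see McColl 1981). It computes $v''=v\oplus v'$ and then $v\oplus v''$ and $v''\oplus v'$, using three XOR gates and three copy nodes. The circuit is now acyclic and planar, with degrees at most three.

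Finally, subdivide every wire by a copy node. The parents of a two-input gate now have degree two and no other child. Their moral edge can be drawn alongside the path through that gate. The moral graph is therefore planar, with degrees at most three. □

**Theorem 2.**

*(a) Let $\kappa\ge1$ be a constant, and suppose $1+S^{-\kappa}\le\rho(S)\le2^{S^{1-1/\kappa}}$. Then Gap-MRE$_\rho$ is postMA-complete under polynomial-time many-one reductions. Hardness holds on planar subcubic instances with $t=2$.*

*(b) For every fixed rational $t>1$, deciding whether $OPT>t$ is $NP^{PP}$-complete on planar subcubic instances.*

*Proof.* (a) We begin with membership. Write $t=t_1/t_2$, let $Q$ be the product of the denominators of all table entries, and put $k=2\lceil S^\kappa\rceil$, so that $\rho^k\ge4$.

Each probability in (1), multiplied by $Q$, is a $\#P$ function of the instance and $x$. Since $\#P$ is closed under products of polynomially many terms, so are

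$$A'(x)=\bigl(t_2Q^2N(x)\bigr)^k,\qquad B'(x)=2\bigl(t_1Q^2D(x)\bigr)^k.$$

Represent both as counts of certificates of a common length. Given the witness $x$, the verifier chooses one of the two functions by a fair coin and draws a random string of that length. It accepts on a certificate for $A'$, rejects on a certificate for $B'$, and otherwise aborts. It rejects malformed witnesses.

The probabilities $A,B$ are proportional to $A',B'$, with the same constant. On positive inputs some $x$ has $N(x)>\rho tD(x)$, and hence $A'(x)>2B'(x)$. On negative inputs every $x$ has $2A'(x)\le B'(x)$.

For hardness, take any postMA verifier and an input $I$. Run the verifier $k\ge2$ times on the same witness. Accept if all runs accept, reject if all runs reject, and otherwise abort. The new probabilities are $A^k$ and $B^k$. Apply Lemma 4 with $p=\theta=2^{-k}$.

- On negative inputs $M=p$, so $OPT\le1+4\theta\le2$.
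- On positive inputs $M\ge1/2$, so $OPT\ge2^k/10$.

To bound the size, arrange the runs in a chain. Each stage passes on $w$ and two bits recording whether all runs so far accepted or all rejected. Draw each stage, with its coins, in its own horizontal strip. Each strip has $\mathrm{poly}(|I|)$ gates and crossings. Thus $S\le qk\log_2k$ for some $q=\mathrm{poly}(|I|)\ge2$ independent of $k$.

Taking $k$ to be a sufficiently large constant power of $q$ gives $S^{1-1/\kappa}\le k-5$. Then $2^k/10>2\rho(S)$, as required.

(b) Membership was shown in Theorem 1. Given $\psi(w,u)$ with $u\in\{0,1\}^k$, use the verifier that draws $u$, accepts if $\psi$ holds, and otherwise rejects. Apply Lemma 4 with

$$\theta=\frac{(t-1)2^{-k}}{12t^2},\qquad p=\frac{1+4\theta}{2t}\le\frac12.$$

On negative instances $M\le1/2$, so $OPT\le t$. On positive instances $M\ge1/2+2^{-k}$, so

$$OPT\ge t\,\frac{1+2^{1-k}}{1+4\theta+8t\theta}>t.\qquad\square$$

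By Lemma 3, approximation within any factor in Theorem 2(a) is $\Sigma_2^p$-hard. So MRE has no randomized polynomial-time approximation with an NP oracle, of the kind available for MAP, unless $\Sigma_2^p\subseteq BPP^{NP}$.

In the other direction, the polynomial hierarchy is contained in $P^{PP}$ (Toda 1991). So Gap-MRE with inverse-polynomial error is not $NP^{PP}$-hard under many-one reductions unless the hierarchy collapses to $\Sigma_3^p$.

## 4 Polynomial-Time Methods for Solving MRE

Theorem 1 uses findings with two parents, and both theorems use networks of unbounded treewidth. We now show what happens without these features.

### 4.1 Findings with One Parent

**Theorem 3.** *On diagnostic networks with at most one parent per finding, the decision problem is in P, for arbitrary rational tables and any input threshold $t\ge1$.*

*Proof.* The $n$ targets are independent under both the prior and the posterior. States of posterior probability zero cannot occur in an explanation scoring above $t$, so we do not consider them. Write $\mu=P(x\mid e)$ and $r=\mu/P(x)$. The inequality $N(x)>tD(x)$ rearranges to

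$$r+(t-1)\mu>t.\tag{10}$$

Both $r$ and $\mu$ are products over the assigned targets. The points $(\ln r,\ln\mu)$ therefore form a Minkowski sum of $n$ finite planar sets. Each set has one point per state, and the origin for leaving the target unassigned. The left side of (10) is the convex function $\exp(u)+(t-1)\exp(v)$ of the point $(u,v)$.

Round the coordinates in each set to rationals, with error at most $\xi$. Over the rounded sum, the convex function is maximized at a vertex of the convex hull. These vertices, with their instantiations, can be listed in polynomial time by merging the edge directions of the $n$ polygons. Evaluate the left side of (10) exactly for each of them. The best value is within a factor $\exp(2n\xi)$ of the true maximum.

All possible values are positive rationals of polynomial length, so distinct values differ by a factor of at least $1+2^{-\mathrm{poly}(S)}$. A suitable $\xi=2^{-\mathrm{poly}(S)}$ therefore yields the exact maximum. □

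### 4.2 Bounded Treewidth

We adapt the vector-rounding method that de Campos (2011) used for MAP. Computing $P(\bar x,e)$ by subtraction would destroy relative accuracy, so we propagate the complementary event separately.

**Theorem 4.** *Suppose the treewidth of the moral graph and the number of states per variable are bounded by constants. Then the decision problem is in NP. For $0<\epsilon\le1$, an explanation with score at least $OPT/(1+\epsilon)$ can be found in time polynomial in $S$ and $1/\epsilon$, if any explanation exists.*

*Proof.* Compute a rooted binary tree decomposition of bounded width with $T=O(S)$ nodes (Bodlaender 1996). Assign each table to one bag containing its scope. Each variable is *owned* by the highest node whose bag contains it. Let $V_\tau$ be the set of variables owned in the subtree of node $\tau$.

For a possibly empty partial instantiation $x$ of the targets in $V_\tau$, define a vector $m_\tau(x)$. A coordinate specifies:

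- an assignment to the variables that $\tau$ shares with its parent;
- whether the evidence in $V_\tau$ is imposed or ignored;
- whether $x$ is satisfied or violated.

Its value is the sum, over the corresponding assignments of $V_\tau$, of the product of the tables in the subtree. The vector has constant dimension. At the root its coordinates are the four probabilities in (1).

Fix the part of $x$ owned by $\tau$. Then $m_\tau(x)$ is a multilinear function of the children's vectors with nonnegative coefficients. This holds because a violation of $x$ splits into disjoint cases, according to which of its at most three parts are violated. The recurrence evaluates any given $x$ in polynomial time, which proves membership in NP.

Let $\lambda=1+\epsilon/(8T)$. Put two vectors in the same *cell* if, in each coordinate, both are zero or both lie in the same interval $[\lambda^i,\lambda^{i+1})$. Coordinates are rationals of length polynomial in $S$, so the number of cells is polynomial in $S$ and $1/\epsilon$.

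Process the tree from the leaves upward. At each node, combine the instantiations kept at the children with every local choice, compute the vectors exactly, and keep one instantiation per cell. At the root, return the best explanation kept.

Let $T_\tau$ be the number of nodes in the subtree of $\tau$. By induction, every $x$ has a kept representative whose vector is within a factor $\lambda^{T_\tau}$ of $m_\tau(x)$ in each coordinate. The children's errors multiply, by nonnegative multilinearity, and pruning adds one factor $\lambda$.

In particular, zeros are preserved. An MRE is therefore represented at the root by an explanation, whose score is at least $OPT/\lambda^{4T}\ge OPT/(1+\epsilon)$. This includes the case of infinite $OPT$. □

**Corollary 2.** *Let $\mathcal G$ be a class of graphs closed under topological minors. Consider binary networks whose moral graphs lie in $\mathcal G$, with auxiliary variables allowed.*

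1. *If $\mathcal G$ has bounded treewidth, the decision problem is in NP and MRE has a fully polynomial approximation scheme.*
2. *Otherwise, the decision problem is $NP^{PP}$-complete for every fixed rational $t>1$, and Gap-MRE$_\rho$ is postMA-complete for every $\rho$ in Theorem 2(a).*

*Proof.* The first case is Theorem 4. Graphs excluding a fixed planar minor have bounded treewidth (Robertson & Seymour 1986). So in the second case every planar graph is a minor of a member of $\mathcal G$. A minor of maximum degree at most three is also a topological minor. Hence $\mathcal G$ contains all planar graphs of maximum degree at most three, and Theorem 2 applies. □

## 5 Concluding Remarks

The freedom to leave targets unassigned makes MRE $NP^{PP}$-complete on networks where MAP needs only an NP oracle. In general networks, allowing inverse-polynomial error brings MRE into the polynomial hierarchy, but even an almost exponential factor leaves it $\Sigma_2^p$-hard.

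Theorem 1 uses probabilities with polynomially many bits, and we do not know whether a fixed finite set of noisy-OR parameters suffices. Corollary 2 also leaves open which classes of bounded treewidth admit exact polynomial-time algorithms.
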